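# OPTIMAL CLASSIFICATION OF HIGH DIMENSIONAL ELLIPTICAL MIXTURES WITH UNKNOWN SCATTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines how well $n$ unlabelled vectors from a $p$-dimensional elliptical mixture can be classified when $p/n$ converges and the scatter matrix is arbitrary and unknown. A kernel built on Tyler's estimator, with nothing to tune, recovers class information above an explicit threshold. For centred mixtures, low-degree polynomials fail below this threshold. When $n/p$ exceeds a constant, every method fails below it, and a polynomial-time refinement of the kernel eigenvectors attains the exact minimax misclassification rate. The noise must be non-Gaussian: with Gaussian noise, efficient methods are believed to need of the order of $p^2$ samples.

***Index Terms***— Random matrix theory; robust statistics; classification; minimax risk.

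## 1. INTRODUCTION

Data with impulsive noise are commonly modelled as $x_i=\mu_a+\sqrt{\tau_i}C^{1/2}w_i$, with $\mu_a$ a class mean, $C$ a scatter matrix and $\tau_i$ a random amplitude. Couillet [1] studied spectral clustering of such data for large $p,n$, using a Gram matrix reweighted by an M-estimator of scatter. He found a trade-off: the sample covariance has no informative eigenvector, while Tyler's estimator [2] makes the classes collapse. He asked whether his procedure is the best way to process heavy-tailed noise, how to tune it, and how to handle a vanishing proportion of outliers.

The limiting equations of [1] are those of $C=I_p$. For known $C$ the problem is one of heteroscedastic PCA, for which optimal weights [3] and fundamental limits [4] are available. But scatter estimators are used because $C$ is unknown, and much less is understood in that case. With Gaussian noise, efficient clustering is conjectured to require $n\gtrsim p^2$, however well separated the classes are [5, 6]. For two classes with sub-Gaussian, leptokurtic elliptical noise and well-conditioned $C$, a nonconvex method attains a near-optimal rate when $n/p$ is large [7]. Other recent works regularize the precision matrix [8] or study error exponents for well separated classes [9]. None of them gives the threshold or the optimal error for elliptical noise at a fixed ratio $p/n$.

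We obtain both, for $k$ classes and with no assumption on $C$. The idea is that $x_i/\sqrt{\tau_i}$ has a variance that depends on $\tau_i$ in the directions that carry the means, and in no other direction. We therefore whiten the data with Tyler's estimator, and then use the weight function of [1] to contrast small and large $\tau_i$. The two estimators that compete in [1] are both needed. The matching lower bounds show that complete ignorance of $C$ costs no more than a finite-rank perturbation of $I_p$.

Several ingredients are borrowed. Comparing two scatter matrices is the principle of invariant coordinate selection [10]. Once whitened, our kernel resembles the spectral methods for phase retrieval with orthogonal matrices [11]. Our refinement is a form of orthogonal approximate message passing [12, 13], and we treat its spectral start by the device of [14].

All proofs are given in Section 5.

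## 2. MODEL AND PRELIMINARY RESULTS

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have i.i.d. columns
$$x_i=\mu_{y_i}+\sqrt{\tau_i}\,C^{1/2}w_i .$$
Here $y_i$, $\tau_i>0$ and $w_i\sim\mathcal N(0,I_p)$ are independent, and $\mathbb P(y_i=a)=\pi_a>0$ for $a=1,\dots,k$. The matrix $C\succ0$ is arbitrary. We let $p/n\to c\in(0,1)$ and write $\bar c=c/(1-c)$.

The $\tau_i$ have a fixed law $\mathcal T$ with
$$\mathbb E[\tau^{-1}]=1,\qquad \sigma^2\equiv\operatorname{Var}(\tau^{-1})\in(0,\infty).$$
The first condition only fixes the scale of $C$. The upper tail of $\tau$ is unrestricted. Multivariate Student noise with $m>0$ degrees of freedom has $\sigma^2=2/m$.

The means have a fixed geometry after whitening: $\mu_a=C^{1/2}V\xi_a$. The matrix $V\in\mathbb R^{p\times d}$ has orthonormal columns, and $\xi_1,\dots,\xi_k\in\mathbb R^d$ are fixed and distinct, with
$$\sum_a\pi_a\xi_a\xi_a^{\mathsf T}=\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_d),\qquad \ell_1\ge\dots\ge\ell_d>0 .$$
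The mixture is *centred* if $\sum_a\pi_a\xi_a=0$. For two equiprobable classes $\pm\mu$, we have $d=1$ and $\ell_1=\mu^{\mathsf T}C^{-1}\mu$.

Tyler's estimator $\hat C$ is defined by
$$\hat C=\tfrac1nXDX^{\mathsf T},\quad D=\operatorname{diag}(1/\hat\tau_i),\quad \hat\tau_i=\tfrac1px_i^{\mathsf T}\hat C^{-1}x_i,\quad \tfrac1n\operatorname{tr}D=1. \tag{1}$$
It can be computed to high precision in polynomial time [15]. Our first result extends to mixtures a fact known for zero means [16].

**Theorem 1 (Limit of Tyler's Weights)** *With probability tending to one, (1) has a unique solution, and $\max_i|\hat\tau_i/\tau_i-1|=o_p(1)$.*

In all procedures below, $c$ is replaced by $p/n$ and expectations over $\mathcal T$ by averages over the $\hat\tau_i$. These replacements are consistent by Theorem 1, since the integrands are continuous and $O(1+\tau^{-2})$.

Our threshold is
$$\ell_*=\frac{\sqrt{\bar c}}{\sigma-\sqrt{\bar c}}\quad\text{if }\sigma^2>\bar c,\qquad \ell_*=\infty\quad\text{otherwise}. \tag{2}$$
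When it is finite, we define the kernel
$$K=P\operatorname{diag}\big(u(\hat\tau_i)\big)P,\qquad P=\tfrac1nD^{1/2}X^{\mathsf T}\hat C^{-1}XD^{1/2},\qquad u(t)=\frac{\ell_*}{\ell_*+t}.$$
The matrix $P$ is an orthogonal projector of rank $p$. The $\hat\tau_i$, $P$ and $K$ are unchanged by any invertible linear map of the data, so their laws do not depend on $(V,C)$.

Theorems 1 to 3 also hold when $w_i$ is uniform on the sphere of radius $\sqrt p$, as in [1]. The lower bounds are for Gaussian $w_i$.

## 3. MAIN RESULTS

We begin with the spectrum of $K$. For $\theta\ge1$, let
$$\lambda(\theta)=\theta-\frac{1-c}{\mathbb E[(\theta-u(\tau))^{-1}]},\qquad \chi_\theta(t)=\frac{\theta-\lambda(\theta)}{\theta-u(t)},\qquad \gamma(\theta)=\mathbb E\Big[\frac{\chi_\theta(\tau)}{\tau}\Big],$$
and $\lambda_+=\lambda(1)=(\ell_*+c)/(\ell_*+1)$.

**Theorem 2 (Phase Transition and Informative Eigenvectors)** *Let $\ell_*<\infty$, and let $d_*$ be the number of $j$ with $\ell_j>\ell_*$. For $j\le d_*$, the equation $\gamma(\theta)=1+c/\ell_j$ has a unique solution $\theta_j>1$, and*
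$$\lambda_j(K)=\lambda(\theta_j)+o_p(1),\qquad \lambda(\theta_j)>\lambda_+ .$$
*All other eigenvalues are at most $\lambda_++o_p(1)$.*

*Let $\mathbf u_j$ be the corresponding orthonormal eigenvectors. With $\chi_j=\chi_{\theta_j}$, set*
$$\nu_j=\frac{\mathbb E[(1-\chi_j)^2(1+\ell_j/\tau)]}{1-c-\mathbb E[\chi_j^2]},\quad N_j^2=\mathbb E\big[\chi_j^2(1+\nu_j+\ell_j/\tau)\big],\quad Z^0_{ij}=\frac{\sqrt n\,N_j[\mathbf u_j]_i}{\chi_j(\hat\tau_i)} .$$
*There are a random orthogonal matrix $O$ commuting with $\operatorname{diag}(\ell_j)_{j\le d_*}$, and i.i.d. standard Gaussians $G_{ij}$ independent of the labels and the $\tau_i$, such that*
$$\frac1n\sum_{i,j}\Big([Z^0O]_{ij}-\frac{[\xi_{y_i}]_j}{\sqrt{\tau_i}}-\sqrt{1+\nu_j}\,G_{ij}\Big)^2=o_p(1). \tag{3}$$

For Student noise, $\ell_*$ is finite exactly when $1/c>1+m/2$. For Cauchy noise and $n=4p$, it equals $1/(\sqrt6-1)\approx0.69$. When $\tau$ takes two values, (2) reduces to the threshold of a spiked Fisher matrix [17].

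The optimal error is described by a problem with one sample. Let
$$s=\xi_y/\sqrt\tau+g,\qquad g\sim\mathcal N(0,I_d),\qquad \Sigma=\mathbb E[ss^{\mathsf T}]=I+\Lambda .$$
For a $d\times d$ matrix $r\succeq0$, suppose we observe $\tau$ and $r^{1/2}s+G$, with $G$ an independent standard Gaussian vector. If $r\succ0$, this amounts to observing $\tau$ and $z=s+\zeta$ with $\zeta\sim\mathcal N(0,r^{-1})$. Let $\hat s$ be the posterior mean of $s$, let $e(r)$ be its expected posterior covariance, and let $\mathcal E(r)$ be the Bayes error for $y$. Define
$$\Delta(r)=e(r)^{-1}-r-\Sigma^{-1},\qquad \mathcal R(r)=\Delta(r)/\bar c .$$
The map $\mathcal R$ has a largest fixed point $r_+$ in the order of nonnegative definite matrices (Section 5.4).

Suppose that $\ell_d>\ell_*$. The following classifier needs only $X$, $k$ and $d$.

1. Estimate $\theta_j$ and $\ell_j$ from $\lambda_j(K)$. Form $Z^0$ and $r_0=\operatorname{diag}(1/\nu_j)$.
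2. Estimate $(\pi_a,\xi_a)_{a\le k}$ by matching the empirical law of the pairs ($\hat\tau_i$, row $i$ of $Z^0$) to the law predicted by (3). To do so, minimize the bounded Lipschitz distance over a grid that becomes dense slowly with $n$.
3. With $f_r(z,\tau)=\Delta(r)^{-1}\big(e(r)^{-1}\hat s(z,\tau)-rz\big)$ applied row by row, iterate
$$Z^{t+1}=\frac{P-cI}{1-c}\,f_{r_t}(Z^t,\hat\tau),\qquad r_{t+1}=\mathcal R(r_t).$$
4. Let $\hat y^t_i$ be the one-sample Bayes decision at precision $r_t$, given $\hat\tau_i$ and row $i$ of $Z^t$.

Let $\operatorname{err}(\hat y)$ be the proportion of misclassified samples, minimized over permutations of the classes.

**Theorem 3 (Error Attained in Polynomial Time)** *If $\ell_d>\ell_*$, then $\operatorname{err}(\hat y^t)=\mathcal E(r_t)+o_p(1)$ for each $t$. The sequence $r_t$ is nondecreasing and converges to a fixed point $r_-\succ0$ of $\mathcal R$.*

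We compare this with the minimax risk
$$\mathcal M_n=\inf_{\hat y}\ \sup_{V,C}\ \mathbb E[\operatorname{err}(\hat y)].$$
The infimum is over all classifiers. They have unlimited computing time and may use $\mathcal T$, the $(\pi_a,\xi_a)$ and the true $\tau_i$.

**Theorem 4 (Exact Minimax Error)** *For all values of the parameters, $\liminf\mathcal M_n\ge\mathcal E(r_+)$. Hence, whenever $\ell_d>\ell_*$ and $r_-=r_+$,*
$$\lim_n\mathcal M_n=\mathcal E(r_+)=\lim_t\lim_n\mathbb E[\operatorname{err}(\hat y^t)]. \tag{4}$$
*In particular:*

*(a) For any $\mathcal T$ and any $(\pi_a,\xi_a)$, (4) holds for all $c$ below a positive constant.*

*(b) Let $\mathbb E[\tau^{-3}]<\infty$ and $c\le c_0(\mathcal T,\pi)$. If the mixture is centred and $\ell_1\le\ell_*$, then $\mathcal M_n\to1-\max_a\pi_a$, the error of a constant guess.*

*(c) Let $\mathbb E[\tau^{-3}]<\infty$ and $c\le c_0(\mathcal T)$. For two equiprobable classes $\pm\mu$, (4) holds for every $\ell_1>\ell_*$, and $\mathcal M_n\to1/2$ for every $\ell_1\le\ell_*$.*

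*Here $c_0(\cdot)$ denotes a positive constant depending only on its arguments.*

**Remark 1 (Two classes)** *For classes $\pm\mu$, put $\ell=\ell_1$, $B=1+1/\ell$ and*
$$h(x)=1-\mathbb E\tanh(x+\sqrt xG),\qquad \omega(x)=\mathbb E\Big[\frac{h(x/\tau)}\tau\Big],\qquad \vartheta(x)=\frac{1/\omega(x)-1}{x}-1,$$
*with $\vartheta(0)=\sigma^2$. Above the threshold, the minimax error in (c) is $\mathbb E[\Phi(-\sqrt{\kappa\ell/\tau})]$. Here $\Phi$ is the standard normal distribution function and $\kappa$ is the unique solution in $(0,1)$ of*
$$F(\kappa)\equiv(1+\bar cB)\,\kappa+\frac{\bar cB^2}{\vartheta(\kappa\ell)}=1. \tag{5}$$
*An oracle knowing $\mu$ and $C$ would have $\kappa=1$.*

For arbitrary $c$, the threshold remains optimal among low-degree polynomials. Let $\mathbb P_0$ be the law of the data with zero means and $C=I_p$, and $\mathbb P_1$ their law under a prior on $(V,C)$. Define
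$$\operatorname{Adv}_J=\sup_f\ \mathbb E_{\mathbb P_1}[f]\big/\sqrt{\mathbb E_{\mathbb P_0}[f^2]},$$
where $f$ ranges over polynomials of degree at most $J$ in $X$, with coefficients that may depend on the $\tau_i$. Boundedness of $\operatorname{Adv}_J$ for some $J\gg\log p$ is the standard evidence that no polynomial-time method can even detect the classes [18].

**Theorem 5 (Low-Degree Optimality and Rare Outliers)** *Let the mixture be centred, and let $1/\tau$ have a finite exponential moment. There is $\delta>0$ for which the following hold.*

*(a) If $\ell_1<\ell_*$, there is a prior with $\operatorname{Adv}_{\delta p}=O(1)$.*

*(b) Let the $\ell_j$ be arbitrary, and let each sample be replaced by an outlier with probability $\varepsilon=\varepsilon_p\in(0,1)$. There are a prior and an outlier law, depending on $V$, with $\operatorname{Adv}_{\delta\varepsilon^2p}=O(1)$.*

Part (b) uses moment matching, as in [19]. It shows that $n^{0.51}$ outliers cancel the benefit of heavy tails for low-degree methods, at every fixed separation.

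## 4. CONCLUDING REMARKS

With unknown scatter, the best processing of heavy-tailed noise needs no compromise between robustness and classification. It whitens with Tyler's estimator and reweights with $\ell_*/(\ell_*+t)$, where $\ell_*$ is read from the data. A real conflict appears with adversarial outliers, and it is computational.

Some cases remain open. We do not determine the minimax error when $r_-\ne r_+$, or when only some of the $\ell_j$ exceed $\ell_*$. Below the threshold and for large $c$, we only rule out low-degree methods. The Gaussian case [5] suggests that exhaustive search can then do better.

## 5. APPENDIX: PROOFS

For arrays with $n$ rows, $A\simeq A'$ means $\|A-A'\|_F=o_p(\sqrt n)$.

In Sections 5.1 to 5.4 we use invariance to take $C=I_p$ and $V$ equal to the first $d$ canonical vectors. The vectors $\tilde x_i=x_i/\sqrt{\tau_i}$ are then the rows of a matrix $[S,W]$. The rows of $S$ are i.i.d. copies of $s$, with $\mathbb E[ss^{\mathsf T}\mid\tau]=I+\Lambda/\tau$. The matrix $W$ is standard Gaussian and independent of $(S,y,\tau)$.

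Let $\mathcal V$ and $\mathcal V_0$ be the column spaces of $[S,W]$ and $W$, with projectors $P_*$ and $P_0$. Then $P_0$ is uniformly distributed, and $P_*=P_0+\Pi$, where $\Pi$ projects on the columns of $(I-P_0)S$. Moreover,
$$\tfrac1nS^{\mathsf T}(I-P_0)S=(1-c)\Sigma+o_p(1). \tag{6}$$

### 5.1. Proof of Theorem 1

Let $\mathbf s$ be a column of $S$. Its entries have finite variance, so $\|\mathbf s\|_\infty=o_p(\sqrt n)$. The vector $(I-P_0)\mathbf s$ is a bounded multiple of $\mathbf s$, plus a vector of norm at most $\|\mathbf s\|$ whose direction is uniform in $\mathbf s^\perp$. So its entries are also uniformly $o_p(\sqrt n)$. By (6), $\max_i\Pi_{ii}=o_p(1)$. Thus the rows of $P_*$ and $P_0$ are uniformly close in Euclidean norm.

Uniformly in $i\ne i'$, we have $[P_0]_{ii}\to c$ and $[P_0]_{ii'}\to0$. Delete coordinates $i,i'$ from rows $i,i'$ of $P_0$. The two remaining vectors have squared norms tending to $c(1-c)$, inner product tending to $0$, and a rotation invariant joint law. Hence they are within $o(1)$ of two independent $\mathcal N(0,c(1-c)I/n)$ vectors. For a fixed tolerance, the failure probabilities are exponentially small. A union bound gives a constant $\delta>0$ such that, with probability tending to one,
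$$\min_{i,i'}\sum_j\min\big([P_*]_{ij}^2,[P_*]_{i'j}^2\big)\ge2\delta,\qquad \max_i|[P_*]_{ii}-c|=o(1). \tag{7}$$

For $\alpha\in\mathbb R^n$, let $P(\alpha)$ project on $\operatorname{diag}(e^{\alpha_i/2})\mathcal V$, and let $\operatorname{osc}\alpha=\max_i\alpha_i-\min_i\alpha_i$. Up to normalization, the weights $1/\hat\tau_i=e^{\alpha_i}/\tau_i$ solve (1) if and only if $P(\alpha)$ has a constant diagonal. Equivalently, $\alpha$ is a fixed point, modulo constant vectors, of
$$T(\alpha)_i=\alpha_i-\log P(\alpha)_{ii}.$$

The Jacobian of $T$ is the stochastic matrix $P(\alpha)_{ij}^2/P(\alpha)_{ii}$. Since $\|P(\alpha)-P_*\|=O(\operatorname{osc}\alpha)$, (7) shows that any two of its rows share mass at least $\delta$ on a ball $\{\operatorname{osc}\alpha\le\delta'\}$ of fixed radius. So $T$ contracts $\operatorname{osc}$ by the factor $1-\delta$ on this ball. As $\operatorname{osc}T(0)=o_p(1)$, the ball contains a unique fixed point, and it has $\operatorname{osc}\alpha=o_p(1)$.

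The fixed points are the minimizers of $\log\det(\sum_ie^{\alpha_i}\tilde x_i\tilde x_i^{\mathsf T})-\frac pn\sum_i\alpha_i$, which is convex by the Cauchy–Binet formula. Local uniqueness therefore implies uniqueness. The normalization in (1) and the law of large numbers give $\|\alpha\|_\infty=o_p(1)$. ∎

Since $P=P(\alpha)$, we also obtain, with $U=\operatorname{diag}(u(\tau_i))$,
$$\|P-P_*\|=o_p(1),\qquad \|K-P_*UP_*\|=o_p(1). \tag{8}$$

Spherical noise is Gaussian noise with each $\tau_i$ multiplied by a factor $1+o_p(1)$, uniformly in $i$. This replaces $S$ by some $S'\simeq S$, and so changes $P_*$ by $o_p(1)$ in norm. Hence (7), Theorem 1 and (8) still hold. Theorems 2 and 3 use the data only through the last two.

### 5.2. A lemma on random projectors

The next lemma is a version of the conditioning argument of [13]. A random variable and the vector of its $n$ i.i.d. copies are denoted by the same letter.

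**Lemma 1** *Let $\zeta_1,\dots,\zeta_T$ be jointly Gaussian, centred and independent of $(s,y,\tau)$. Let $F_t$ be a square integrable function of $(s,y,\tau,\zeta_1,\dots,\zeta_{t-1})$. Assume that*
$$\mathbb E[\zeta_t\zeta_{t'}]=\bar c\,\mathbb E[F_tF_{t'}]\ \text{ for all }t,t',\qquad \mathbb E[F_t\zeta_{t'}]=0\ \text{ for }t'<t .$$
*Then the $n$ i.i.d. copies can be coupled with $P_0$ so that $(P_0-cI)F_t\simeq(1-c)\zeta_t$ for all $t\le T$.*

*Proof.* Apply Gram–Schmidt in $L^2$ to the $F_t$, skipping dependent terms, and apply the same linear combinations to the $\zeta_t/\sqrt{\bar c}$. This gives orthonormal variables $E_j$ and independent standard Gaussians $G_j$. Each $E_j$ is a function of $(s,y,\tau,G_1,\dots,G_{j-1})$ and is orthogonal to every $G_l$. We construct the vectors $G_j$ in turn so that $(P_0-cI)E_j\simeq\sqrt{c(1-c)}\,G_j$.

Condition on $(S,y,\tau)$ and on $P_0E_l$, $G_l$ for $l<j$. The space $\mathcal H=\operatorname{span}(E_l,P_0E_l)_{l<j}$ is invariant under $P_0$, and the restriction of $P_0$ to $\mathcal H^\perp$ is a uniformly distributed projector. By the law of large numbers and induction, the vectors $E_l$ and $(P_0-cI)E_l$, $l<j$, have a nonsingular limiting normalized Gram matrix and are asymptotically orthogonal to $E_j$. So the projection $E$ of $E_j$ on $\mathcal H^\perp$ satisfies $E\simeq E_j$.

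Now $P_0E=c_nE+\sqrt{c_n(1-c_n)}\,\|E\|\,\mathbf v$, where $c_n\to c$ in probability and $\mathbf v$ is uniform on the unit sphere of $(\mathcal H+\mathbb RE)^\perp$. Take a fresh standard Gaussian vector, and replace the direction of its component in that space by $\mathbf v$. The result $G_j$ is standard Gaussian and independent of the conditioning, and $G_j\simeq\sqrt n\,\mathbf v$. ∎

### 5.3. Proof of Theorem 2

*Scalar functions.* By definition, $\mathbb E\chi_\theta=1-c$ and $\lambda'(\theta)=1-\mathbb E[\chi_\theta^2]/(1-c)$. The harmonic mean of $\theta-u(\tau)$ is strictly concave in $\theta$, by the Cauchy–Schwarz inequality. So $\lambda$ is strictly convex. We have
$$\chi_1(t)=(1-c)\frac{1+\ell_*/t}{1+\ell_*},\qquad \frac{\sigma\ell_*}{1+\ell_*}=\sqrt{\bar c},$$
which give $\lambda'(1)=0$ and $\gamma(1)=1+c/\ell_*$. Thus $\lambda$ increases from $\lambda_+$ to $\infty$, and $\mathbb E[\chi_\theta^2]<1-c$ for $\theta>1$.

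Next, $-\gamma'(\theta)/(1-c)$ is the covariance of $1/\tau$ and $1/(\theta-u(\tau))$ under the law proportional to $\chi_\theta\,d\mathcal T$. Both functions decrease in $\tau$, so this covariance is positive. Hence $\gamma$ decreases strictly from $1+c/\ell_*$ to $1-c$, which proves the claim on $\theta_j$.

*The noise eigenvalues.* We use Gordon's theorem [20] in the following form. If a closed subset $\mathcal A$ of the unit sphere has $\mathbb E\sup_{\mathbf a\in\mathcal A}G^{\mathsf T}\mathbf a\le(1-\epsilon)\sqrt N$ for a fixed $\epsilon>0$, then a uniform subspace of codimension $N\to\infty$ misses $\mathcal A$ with probability tending to one.

Condition on the $\tau_i$, and take $\mathcal A=\{\mathbf a:\|\mathbf a\|=1,\ \mathbf a^{\mathsf T}U\mathbf a\ge x\}$ with $\lambda_+<x<1$. By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E\sup_{\mathcal A}G^{\mathsf T}\mathbf a\Big)^2\le(1-x)\operatorname{tr}(I-U)^{-1}=n(1-x)(1+\ell_*+o_p(1)),$$
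and $(1-x)(1+\ell_*)<1-c$. So for each $x>\lambda_+$, the form $xI-U$ is bounded below on $\mathcal V_0$ by a positive constant, with probability tending to one.

For such $x$, let $\mathsf T_x\mathbf s$ be the unique vector with
$$\mathsf T_x\mathbf s\in\mathbf s+\mathcal V_0,\qquad (xI-U)\mathsf T_x\mathbf s\perp\mathcal V_0. \tag{9}$$
The linear map $\mathsf T_x$ is bounded and locally Lipschitz in $x$, uniformly in $n$. A vector that satisfies both conditions up to an error $\epsilon$ is within $O(\epsilon)$ of $\mathsf T_x\mathbf s$.

*Solving (9).* Let $x=\lambda(\theta)$, $\chi=\chi_\theta(\tau)$ and $\phi=(\chi-1+c)/c$. Then
$$\mathbb E\phi=0,\qquad \varrho\equiv\bar c\,\mathbb E[\phi^2]=\frac{\mathbb E[\chi^2]-(1-c)^2}{c(1-c)}<1,\qquad \phi-1=-\frac{(x-u)\chi}{c(\theta-x)}.$$
Let $s_j$ be the $j$th coordinate of $s$. Apply Lemma 1 with $\zeta_0=0$, $z_t=s_j+\zeta_t$ and $F_{t+1}=\phi z_t-s_j$. Its orthogonality condition holds because $\mathbb E\phi=0$. We get
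$$P_0F_{t+1}\simeq\chi z_t-s_j+(1-c)(\zeta_{t+1}-\zeta_t),$$
$$(I-P_0)F_{t+1}\simeq(1-c)\big[(\phi-1)z_t-(\zeta_{t+1}-\zeta_t)\big].$$
Also $\mathbb E(\zeta_{t+1}-\zeta_t)^2=\varrho^t\,\mathbb E\zeta_1^2$. So $\chi z_t$ satisfies (9) approximately, and
$$n^{-1/2}\,\|\mathsf T_xs_j-\chi\,(s_j+\zeta_t)\|=O(\varrho^{t/2})+o_p(1). \tag{10}$$

The recursion $\mathbb E\zeta_{t+1}^2=\bar c\,\mathbb E[(\phi-1)^2s_j^2]+\varrho\,\mathbb E\zeta_t^2$ shows that $\mathbb E\zeta_t^2\to\nu_j$ when $\theta=\theta_j$. Lemma 1 covers the runs for all coordinates together, even with different values of $\theta$. Their noises at time $t$ are uncorrelated, by induction, because $\mathbb E[s_js_l\mid\tau]=0$ for $j\ne l$.

*Eigenvalues.* The space $\mathcal V$ is the direct sum of $\mathcal V_0$ and the column space of $\mathsf T_xS$. These two spaces are orthogonal for the form $xI-U$. So the number of eigenvalues of $P_*UP_*$ above $x$ is the number of negative eigenvalues of
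$$H_n(x)=\tfrac1nS^{\mathsf T}(xI-U)\mathsf T_xS .$$
By (10), $H_n(x)$ converges in probability to
$$\mathbb E[(x-u)\chi\,ss^{\mathsf T}]=(\theta-x)\big(cI+(1-\gamma(\theta))\Lambda\big).$$
The $j$th diagonal entry is negative exactly when $j\le d_*$ and $\theta<\theta_j$. With (8), this proves the eigenvalue claims.

*Eigenvectors.* The $j$th unit eigenvector of $P_*UP_*$, with eigenvalue $\hat x\to\lambda(\theta_j)$, equals $n^{-1/2}\mathsf T_{\hat x}Sb_j$ for some $b_j$ with $H_n(\hat x)b_j=0$. So the direction of $b_j$ approaches the $\ell_j$-eigenspace of $\Lambda$. On that eigenspace, $\frac1n(\mathsf T_{\hat x}S)^{\mathsf T}\mathsf T_{\hat x}S\to N_j^2I$ by (10). The vectors $N_jb_j$ are therefore, up to $o_p(1)$, orthonormal bases of these eigenspaces.

By (8) and the gaps between distinct limits, passing to $K$ only rotates these bases, up to $o_p(1)$. Since $\chi_j$ is bounded away from zero, (10) yields a matrix $O$ as in the theorem such that, for each $j\le d_*$,
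$$n^{-1/2}\,\big\|[Z^0O]_{\cdot j}-s_j-\zeta_t^{(j)}\big\|\le\epsilon_t+o_p(1),\qquad \epsilon_t\to0. \tag{11}$$
Here $\zeta_t^{(j)}$ is the noise of the run with $\theta=\theta_j$. Letting $t\to\infty$ slowly gives (3). ∎

### 5.4. Proof of Theorem 3

*Properties of $\mathcal R$.* Consider any signal observed in Gaussian noise of precision $r$, with posterior covariance $\Gamma$. The derivative of $\mathbb E\Gamma$ in a direction $A$ is [21, 22]
$$-\mathbb E[\Gamma A\Gamma]. \tag{12}$$
More generally, by Gaussian integration by parts, its $j$th derivative is a fixed combination of expected products of $2j+2$ coordinates of posterior samples.

By (12), the derivative of $\Delta$ in a direction $A\succeq0$ is $e^{-1}\mathbb E[(\Gamma-e)A(\Gamma-e)]e^{-1}\succeq0$. So $\mathcal R$ is nondecreasing. Revealing $y$ gives $e(r)\succeq(I+r)^{-1}$, and linear estimation gives $e(r)\preceq(\Sigma^{-1}+r)^{-1}$. Hence $0\preceq\Delta\preceq I$. The iterates of $\mathcal R$ started from $I/\bar c$ therefore decrease to the largest fixed point $r_+$.

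Let $\varsigma_j=1+\ell_j/\tau$. Linear estimation given $\tau$ yields
$$\Delta(xI)\succeq\operatorname{diag}\Big(\frac1{\mathbb E[(x+1/\varsigma_j)^{-1}]}-x-\frac1{\mathbb E\varsigma_j}\Big).$$
Each entry vanishes at $x=0$. It has a continuous positive derivative on $[0,\infty)$, because $\tau$ is not constant. So for some $\delta_0>0$ independent of $c$,
$$\Delta(r)\succeq\delta_0\min\{\lambda_{\min}(r),1\}\,I. \tag{13}$$
In particular, $f_r$ is well defined for $r\succ0$.

*One step.* Let $z=s+\zeta$ with $\zeta\sim\mathcal N(0,r^{-1})$, and $f=f_r(z,\tau)$. We have $\mathbb E[\hat ss^{\mathsf T}]=\Sigma-e$ and $\mathbb E[\hat sz^{\mathsf T}]=\Sigma$, so $\mathbb E[\hat s\zeta^{\mathsf T}]=e$. It follows that
$$\mathbb E[(f-s)s^{\mathsf T}]=0,\qquad \mathbb E[(f-s)\zeta^{\mathsf T}]=0. \tag{14}$$
Then $\mathbb E[f\hat s^{\mathsf T}]=\mathbb E[fz^{\mathsf T}]=\Sigma$, so
$$\mathbb E[ff^{\mathsf T}]=\Sigma(e^{-1}-r)\Delta^{-1}=\Sigma+\Delta^{-1}.$$
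Thus $f-s$ has second moment matrix $\Delta^{-1}$.

By (14) and Gaussian regression, $f-s$ is orthogonal to all earlier noises. Lemma 1, applied to its coordinates, gives $(P_0-cI)(f-S)\simeq(1-c)\zeta'$, where $\zeta'$ has covariance $\bar c\Delta^{-1}=\mathcal R(r)^{-1}$. By (14) again, $S^{\mathsf T}(I-P_0)(f-S)=o_p(n)$, so $\Pi(f-S)\simeq0$ by (6). As $P_*S=S$,
$$\frac{P_*-cI}{1-c}\,f_r(S+\zeta,\tau)\simeq S+\zeta'. \tag{15}$$

*The actual iteration.* In Step 2, the true parameters rotated by $O$ achieve distance $o_p(1)$, by (3). The law of $(\tau,\xi_y/\sqrt\tau+\text{noise})$ determines that of $\xi_y$, by characteristic functions, and tightness passes from the former to the latter. So the fitted $k$-point law, rotated back, converges to the true one. Since the true law has $k$ distinct atoms, the weights and centres converge up to a permutation. The algorithm is equivariant under rotations and $O$ commutes with $r_0$, so we may take $O=I$.

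Run the linear recursion of Section 5.3 for $T$ steps, and then apply (15) $t$ times. By (11), the starting point of these $t$ steps approaches $Z^0$ as $T\to\infty$, and its noise covariance approaches $r_0^{-1}$.

Each step is continuous in its input and parameters for the norm $n^{-1/2}\|\cdot\|_F$, asymptotically in $n$. Indeed, $f_r$ is a linear map plus a continuous term of size $O(\tau^{-1/2})$, and this term is Lipschitz in $z$ on $\{\tau\ge\epsilon\}$. The indices with $\tau_i<\epsilon$ contribute only $O(\mathbb E[\tau^{-1};\tau<\epsilon])$ to its squared norm.

Using (8), and letting $n\to\infty$ and then $T\to\infty$, we find that the empirical law of ($y_i$, $\hat\tau_i$, row $i$ of $Z^t$) converges to the one-sample law at precision $r_t$. Ties in the Bayes decision have probability zero, so $\operatorname{err}(\hat y^t)\to\mathcal E(r_t)$.

*Monotonicity.* Let $\tilde f$ be any function of $(z,\tau)$ satisfying (14). Then $\tilde f-f$ is orthogonal to $s$ and $\zeta$, hence to $\hat s$ and $z$, hence to $f-s$. So $\mathbb E[(\tilde f-s)(\tilde f-s)^{\mathsf T}]\succeq\Delta^{-1}$.

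At $r=r_0$, take $\tilde f_j=\phi_jz_j$, where $\phi_j$ is the function $\phi$ for $\theta_j$. It satisfies (14), because $\mathbb E\phi_j=0$ and $\gamma(\theta_j)=1+c/\ell_j$. By the definition of $\nu_j$, the second moment matrix of $\tilde f-s$ is $r_0^{-1}/\bar c$. Thus $r_1\succeq r_0$. Since $\mathcal R$ is continuous, nondecreasing and bounded, the theorem follows. ∎

### 5.5. Proof of Theorem 4

*A least favourable prior.* Draw $V$ uniformly, and set
$$C=I_p-V(I-\beta)V^{\mathsf T},\qquad \beta=(1-c)\Sigma^{-1}. \tag{16}$$
Given $(V,\tau_i)$, the vector $\tilde x_i=x_i/\sqrt{\tau_i}$ is standard Gaussian orthogonally to $V$, and $b_i=V^{\mathsf T}\tilde x_i$ is distributed as $\beta^{1/2}s$. So $\tilde x_i$ has density $\mathcal L_{\tau_i}(b_i)$ with respect to $\mathcal N(0,I_p)$. Each $\mathcal L_\tau$ is smooth and positive, and it is bounded because $\beta\prec I$.

The function $\psi=\nabla\log\mathcal L_\tau$ is $O(\|b\|+\tau^{-1/2})$. Our choice of $\beta$ and an integration by parts give
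$$\mathbb E[bb^{\mathsf T}]=(1-c)I,\qquad \mathbb E[\psi(b)b^{\mathsf T}]=-cI. \tag{17}$$
We bound the Bayes risk by the cavity method [23], along an arbitrary subsequence.

*Side information.* As in [24], we also reveal $Y=\epsilon\sqrt p\,V+\sqrt\epsilon\,G$, with $G$ a standard Gaussian matrix. This can only lower the risk. Let $\langle\cdot\rangle$ denote the posterior average given $Y$ and $(\tau_i,\tilde x_i)_{i\ge3}$, and let $\Gamma$ be the corresponding covariance of the $pd$ entries of $V$. Integrating the trace of (12) gives
$$\int_0^\infty\mathbb E\|\Gamma\|_F^2\,d\epsilon\le d/p .$$
Fix $\epsilon\le p^{-1/2}$ such that $\mathbb E\|\Gamma\|_F^2\le dp^{-1/2}$. Then independent draws $V^1,V^2,\dots$ from $\langle\cdot\rangle$ satisfy
$$(V^l)^{\mathsf T}V^{l'}=\langle V\rangle^{\mathsf T}\langle V\rangle+o_p(1)\qquad(l\ne l').$$
Along a further subsequence, $\langle V\rangle^{\mathsf T}\langle V\rangle$ converges in law to a random matrix $q$ with $0\preceq q\preceq I$.

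*Adding two samples.* First use a reference law under which $\tilde x_1,\tilde x_2$ are standard Gaussian and independent of everything else. For $i=1,2$, the vectors $b_i^l=(V^l)^{\mathsf T}\tilde x_i$ then converge jointly in law to
$$q^{1/2}Z_i+(I-q)^{1/2}G_i^l,$$
with independent standard Gaussians $Z_i$, $G_i^l$.

Let $\varphi(\tau_1,\tau_2,b_1,b_2)$ be continuous, and bounded for fixed $\tau_1,\tau_2$. Its average over $N$ draws is within $O_p(N^{-1/2})$ of $\langle\varphi\rangle$, uniformly in $n$. So $\langle\varphi\rangle$ converges, jointly with the $b^l_i$, to the conditional mean of $\varphi$ given $(q,\tau_1,\tau_2,Z_1,Z_2)$.

Let $\mathcal L(V)=\mathcal L_{\tau_1}(b_1)\mathcal L_{\tau_2}(b_2)$. The true law of all the data and of two draws $V^1,V^2$ from the full posterior has density $\mathcal L(V^1)\mathcal L(V^2)/\langle\mathcal L\rangle$ with respect to the reference law. This density converges in law to a variable of mean one, so it is uniformly integrable. All the convergences above therefore hold under the true law, with the limit reweighted by the limiting density.

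Write $V,V'$ for $V^1,V^2$, and $b_i,b_i'$ for $b_i^1,b_i^2$. Given $q$, the two samples are independent in the limit, and each has the following law:

- $(\tau,b)$ is distributed as $(\tau,\beta^{1/2}s)$;
- $Z=q^{1/2}b+(I-q)^{1/2}G$;
- $b'$ is a conditionally independent copy of $b$ given $(\tau,Z)$.

The posterior law of $(y_1,y_2)$ is a ratio of averages $\langle\varphi\rangle$. So it converges to the product of the laws of $y_i$ given $(q,\tau_i,Z_i)$.

*The equation for $q$.* The full posterior density of $V$ is proportional to $e^{\sqrt p\operatorname{tr}Y^{\mathsf T}V}\prod_i\mathcal L_{\tau_i}(b_i)$. Let $R=V^{\mathsf T}V'$, and let $\varphi(R)$ now be a smooth function. When the other columns of $V$ are fixed, its column $v_j$ ranges over a sphere of dimension $p-d$. On this sphere, the tangent field $\varphi(R)(I-VV^{\mathsf T})v'_l$ has divergence $-(p-d)R_{jl}\varphi(R)+O(1)$.

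Integrate by parts against the posterior density. The term containing $Y$ has expectation $O(\sqrt p\,\mathbb E\|Y\|_F)=o(p)$. By exchangeability of the samples,
$$\mathbb E\Big[\varphi(R)\big\{\psi(b_1)(b_1'-R^{\mathsf T}b_1)^{\mathsf T}-cR\big\}\Big]\to0 .$$
The integrand is uniformly integrable, because $(\tau_1,b_1)$ and $(\tau_1,b_1')$ have the law of $(\tau,\beta^{1/2}s)$ for every $n$. In the limit $R=q$, and two of the three terms cancel by (17). As $\varphi$ is arbitrary,
$$\mathbb E[\psi(b)\,b'^{\mathsf T}\mid q]=0\quad\text{almost surely}. \tag{18}$$

Fix such a $q$. If $q\mathbf v=\mathbf v$ for some $\mathbf v\ne0$, then $\mathbf v^{\mathsf T}b'=\mathbf v^{\mathsf T}b$, and (18) contradicts (17). So $q\prec I$, and observing $Z$ is the one-sample problem with
$$r=\beta^{1/2}q(I-q)^{-1}\beta^{1/2}.$$
Given $(\tau,Z)$, the density of $b$ is proportional to $\mathcal L_\tau(b)$ times the $\mathcal N(q^{1/2}Z,I-q)$ density. With $\hat b=\mathbb E[b\mid\tau,Z]$, integration by parts gives
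$$\mathbb E[\psi(b)\mid\tau,Z]=(I-q)^{-1}(\hat b-q^{1/2}Z).$$
So (18) reads $\mathbb E[\hat b\hat b^{\mathsf T}]=q^{1/2}\mathbb E[Zb^{\mathsf T}]=(1-c)q$, that is, $\beta^{1/2}e(r)\beta^{1/2}=(1-c)(I-q)$. Therefore
$$e(r)^{-1}=\frac{r+\beta}{1-c}=r+\bar c\,r+\Sigma^{-1}.$$
This says that $\mathcal R(r)=r$. Hence $r\preceq r_+$, and $\mathcal E(r)\ge\mathcal E(r_+)$.

*The risk.* Fix a classifier and a permutation of the classes. The proportion of correct labels has vanishing posterior variance, because pairs of labels are asymptotically independent under the posterior. Its posterior mean is at most $\frac1n\sum_i\max_a\mathbb P(y_i=a\mid\text{data})$. This bound does not depend on the permutation, and its expectation tends to $1-\mathbb E[\mathcal E(r)]\le1-\mathcal E(r_+)$. This proves the lower bound. Theorem 3 and invariance then give (4).

*Proof of (a).* Put $\kappa=r(I+r)^{-1}$. In the one-sample problem, $\xi_y/\sqrt\tau$ is observed with precision $\kappa$. Let $\Omega(\kappa)$ be its expected posterior covariance. Conditioning on $y$ gives $e(r)=(I-\kappa)+(I-\kappa)\Omega(I-\kappa)$. By the Woodbury identity,
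$$\Delta=I-\Sigma^{-1}-\Omega\,\big(I+(I-\kappa)\Omega\big)^{-1}. \tag{19}$$
By (12) and $\mathbb E[\tau^{-2}]<\infty$, this is a Lipschitz function of $\kappa$, with a constant $L$ independent of $c$.

Let $\bar c<\delta_0$. By (13), every fixed point $r\succ0$ satisfies $r\succeq(\delta_0/\bar c)I$. On that set, the map $r\mapsto\kappa$ is $(\bar c/\delta_0)^2$-Lipschitz, so $\mathcal R$ is $(L\bar c/\delta_0^2)$-Lipschitz. For small $c$ we therefore have both $\ell_d>\ell_*$ and $r_-=r_+$.

*Proof of (b).* Take $c$ so small that $\ell_*\le1$. Since $\|\xi_a\|^2\le k\ell_1/\pi_a$, the $j$th derivative of $\Omega$ is $O(\ell_1^{j+1})$ for $j\le2$. So the second derivative of (19) is $O(\ell_1^3)$. Centring gives $\Omega(0)=\Lambda$. By (12), the derivative of $\Omega$ at $0$ is $\kappa\mapsto-(1+\sigma^2)\Lambda\kappa\Lambda$. Hence
$$\Delta=\sigma^2\Theta\kappa\Theta+O(\ell_1^3\|\kappa\|^2),\qquad \Theta=\Lambda(I+\Lambda)^{-1}.$$
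If $\ell_1\le\ell_*$, then $\sigma^2\|\Theta\|^2\le\bar c$. A fixed point thus satisfies
$$\bar c\,(\|\kappa\|+\|\kappa\|^2)\le\bar c\,\|r\|=\|\Delta\|\le\bar c\,\|\kappa\|+O(\ell_*^3)\|\kappa\|^2 .$$
As $\ell_*^3=O(\bar c^{3/2})$, this forces $\kappa=0$ for small $c$. So $r_+=0$, and $\mathcal E(0)=1-\max_a\pi_a$.

*Proof of (c) and Remark 1.* Here $\Omega(\kappa)=\ell\,\omega(\kappa\ell)$, so (19) becomes
$$\Delta=\frac1B-\frac1{B+\kappa\vartheta(\kappa\ell)}.$$
The nonzero fixed points are thus the roots of (5) in $(0,1)$, and $\mathcal E(r)=\mathbb E[\Phi(-\sqrt{\kappa\ell/\tau})]$. Also, $F(0)<1$ if and only if $\ell>\ell_*$. It suffices to prove that $F'>0$ at every root in $[0,1]$. There is then at most one root, and no positive root if $F(0)\ge1$.

The function $h$ is the minimum mean square error of a random sign. It satisfies $h(x)\le1/(1+x)$ and $|h'(x)|\le h(x)\le e^{-x/2}$, and $h''$ is bounded. So $\omega$ is $C^2$ and $\vartheta$ is $C^1$ on $[0,\infty)$. Strict Jensen's inequality gives $\omega(x)<1/(1+x)$ for $x>0$, so $\vartheta>0$.

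The function $A(x)=x\omega(x)$ tends to $0$ at infinity, $xA'(x)$ is bounded, and $1/\vartheta=A/(1-A-A/x)$. Hence there is a constant $L\ge1$, depending only on $\mathcal T$, with
$$1/\vartheta\le L,\qquad (1+x)\,|(1/\vartheta)'(x)|\le L,\qquad \max_{[0,1]}\vartheta\le L .$$
We have $F'(\kappa)>1-\bar cB^2\ell\,|(1/\vartheta)'(\kappa\ell)|$. There are two cases.

- If $\ell\le L^{-2}$, then $\bar cB^2\le\vartheta(\kappa\ell)\le L$ at a root, so $F'>1-L^2\ell\ge0$.
- If $\ell>L^{-2}$, then $B\le1+L^2$, and we may choose $c_0$ so that $\bar cB^2L\le1/4$. Every root then has $\kappa\ge1/2$, so $F'>1-2\bar cB^2L>0$. ∎

### 5.6. Proof of Theorem 5

Use the prior (16), with a different diagonal matrix $0\prec\beta\preceq I$ to be chosen. Define the complex vector
$$\eta=\beta^{1/2}\xi_y/\sqrt\tau+\imath\,(I-\beta)^{1/2}g .$$
In part (b), an outlier is $\sqrt\tau\,(V\eta+w)$, where $\tau\sim\mathcal T$ and $\eta$ instead has i.i.d. symmetric entries $\pm\sqrt{(1-\varepsilon)/\varepsilon}$. In all cases, for $\mathbf a\in\mathbb R^p$,
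$$\mathbb E\big[e^{\mathbf a^{\mathsf T}\tilde x-\|\mathbf a\|^2/2}\mid\tau,V\big]=\mathbb E\big[e^{\mathbf a^{\mathsf T}V\eta}\mid\tau,V\big].$$
So each monic Hermite polynomial of $\tilde x$ has the same conditional mean as the corresponding monomial of $V\eta$.

Let $V'$ be an independent copy of $V$ and $R=V^{\mathsf T}V'$. Let $\eta'$ be a conditionally independent copy of $\eta$ given $\tau$. Summing squares over the orthonormal Hermite basis, as in [18], gives
$$\operatorname{Adv}_J^2=\sum_{j\le J}\mathbb E\big[\text{coefficient of }z^j\text{ in }\Psi(zR)^n\big],\qquad \Psi(R)=\sum_{j\ge0}\frac{\mathbb E(\eta^{\mathsf T}R\eta')^j}{j!}. \tag{20}$$

The linear term of $\Psi$ vanishes by centring. The matrix $\mathbb E[\eta\eta^{\mathsf T}\mid\tau]$ is diagonal. Call its entries $t_j$, and recall that $\varsigma_j=1+\ell_j/\tau$.

- In (a), $t_j=\beta_j\varsigma_j-1$. Choose $\beta_j=\mathbb E\varsigma_j/\mathbb E\varsigma_j^2$. Then $\mathbb Et_j^2=\sigma^2/(\sigma^2+(1+1/\ell_j)^2)$, which is less than $c$ exactly when $\ell_j<\ell_*$.
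- In (b), $t_j=(1-\varepsilon)\beta_j\varsigma_j$. Choose $\beta_j$ so small that $\beta_j^2\,\mathbb E\varsigma_j^2<c$.

In both cases the quadratic term, $\frac12\sum_{j,l}R_{jl}^2\,\mathbb E[t_jt_l]$, has modulus at most $c_1\|R\|_F^2/2$ for some $c_1<c$.

From now on, set $\varepsilon=1$ in the bounds for (a). By the exponential moment, $\mathbb E\big[\mathbb E[\|\eta\|^j\mid\tau]^2\big]\le L^jj!\,\varepsilon^{2-j}$ for $j\ge2$ and some constant $L$. Fix $c_2\in(c_1,c)$. For some $\delta'>0$, it follows that
$$|\Psi(zR)|\le e^{c_2x^2/2}\qquad\text{whenever }x\equiv|z|\,\|R\|_F\le\delta'\varepsilon .$$
For $1\le j\le\delta\varepsilon^2p$ with $\delta$ small, apply Cauchy's estimate on the circle $x^2=j/(nc_2)$. It bounds the $j$th term of (20) by $(enc_2/j)^{j/2}\,\mathbb E\|R\|_F^j$.

Write a standard Gaussian $p\times d$ matrix as $G=V'(G^{\mathsf T}G)^{1/2}$. The two factors are independent, and $\mathbb E(G^{\mathsf T}G)^{1/2}=a_pI$ with $a_p^2/p\to1$. By Jensen's inequality and Stirling's formula,
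$$a_p^j\,\mathbb E\|R\|_F^j\le\mathbb E\|V^{\mathsf T}G\|_F^j=O\big(j^{d^2}(j/e)^{j/2}\big).$$
The $j$th term of (20) is therefore $O\big(j^{d^2}(nc_2/a_p^2)^{j/2}\big)$. Since $nc_2/a_p^2\to c_2/c<1$, the sum is bounded. ∎
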